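# Beyond Timestamps: Touch Sets Determine Click Order in Generic Hidden Markov Journeys with up to Θ(√(2ⁿ/n)) States

Claude

*Autonomous unpublished manuscript*

## Abstract

Attribution rules depend on the order of a user's ad clicks, and that order is reported by the platforms competing for credit. We determine when it can be recovered without any timestamps. Suppose users follow a hidden Markov journey with $d$ states across $n$ platforms. For each user, the advertiser learns only the *set* of platforms clicked and whether a conversion occurred. If $2\le d\le\frac1{64}\sqrt{2^n/n}$, then for almost every model the distribution of these data determines the distribution of ordered journeys, by a rational formula. This is optimal up to a constant factor: for unrestricted models with $d\ge13\sqrt{2^n/n}$, even last-click shares are undetermined almost everywhere.

In the first regime we obtain a mechanism for every order-based attribution rule. It knows only the model class and distributes exactly one unit per credited conversion. For almost every model, its error on $K$ users is $O(K^{-1/2})$, with a model-dependent constant. No coalition can change any platform's share by delaying, backdating or duplicating reports, provided that platforms neither invent nor wholly conceal contact with a user.

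## 1 Introduction

Advertisers divide conversion credit among platforms and use the result to set budgets. The usual rules, such as last-click, first-click and position-based attribution, are functions of the order of the clicks. When no intermediary records the clicks, the advertiser takes this order from the platforms' own logs.

An, Li, Qi, Yu and Zhang [1] formulated this as a mechanism design problem. They showed that last-click attribution rewards delay, and proposed the Peer-Validated Mechanism (PVM), which is dominant strategy incentive compatible (DSIC). For $n$ identical independent platforms, its accuracy is the best possible for a DSIC mechanism on a single conversion, and is of order $(\log n)/n$. PVM takes the true last-click shares as an input, and one platform's delay can remove credit from its peers. Correlated clicks, manipulation of learned priors, and strategic harm to peers are among the open directions of [1].

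All three difficulties would disappear if the shares could be computed without consulting a timestamp. What then remains of the logs is one bit per platform and user. We therefore ask: *can an advertiser who knows only which platforms each user clicked work out the order in which users click?*

**Main Contribution.** We answer this question for Markov and hidden Markov journeys, which are standard in multi-touch attribution. Table 1 lists the results, with $d^*(n)=\sqrt{2^n/n}$.

*Table 1: Attribution from the sets of clicked platforms and the outcomes.*

| Journey model | Click order | Coalition-proof attribution |
|---|---|---|
| First-order chain, repeats merged, positive start probabilities, distinct conversion odds | Determined in closed form (Proposition 2) | Error $O(K^{-1/2})$ (Theorem 3) |
| Hidden, $2\le d\le d^*(n)/64$ | Determined for almost every model (Theorem 1) | Error $O(K^{-1/2})$ for almost every model (Theorem 3) |
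| Hidden, unrestricted, $d\ge13d^*(n)$ | Last-click shares undetermined (Theorem 2) | Last-click error vanishes only on a null set of models (Theorem 2) |

The central result is the threshold in the last two rows. The data contain neither order nor multiplicity, and their distribution consists of $2^{n+1}$ numbers. They nevertheless identify models with exponentially many states, whose number of parameters is a constant fraction of $2^{n+1}$.

Our setting differs from that of [1]. We pool many users, including non-converters, and the set of clicked platforms varies between users. The limits proved in [1] therefore do not apply.

**Related Work.** Markov and hidden Markov journeys are used for attribution in [2, 3, 4], with the order taken as observed. Generic identifiability of hidden Markov models from ordered observations is classical; see [5].

The closest work on unordered data is by Rabbat, Figueiredo and Nowak [6], who fit a visible first-order chain to unordered paths by expectation-maximization. Related estimators use word counts [7] or non-sequence samples [8]. Hawkes interaction matrices can be estimated from time-integrated cumulants [9], which tolerate random shifts of events [10]. We share with these works the idea of using statistics that shifts cannot affect. We are not aware of a published result that identifies a hidden Markov model from the sets of symbols it emits.

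Three ingredients have precedents. Our auxiliary lemmas on matrix pencils adapt Kalman's uniqueness argument for minimal realizations [11], and we claim no novelty for them. Passing from finite to unique recovery with a little extra data is a theme of algebraic compressed sensing [12], although our measurements are fixed rather than generic. Hamming codes are used for dimension bounds on hidden-variable models in [13].

## 2 Model and Preliminaries

### 2.1 Real-World Advertising Scenario

An advertiser follows a cohort of $K$ users, with $K$ known, across $n\ge2$ platforms. User $k$ has a *journey* $w_k$, the possibly empty word over $[n]$ that lists the user's clicks in order. The *outcome* $y_k\in\{0,1\}$ records conversion and is observed by the advertiser. The *touch set* $S_k$ is the set of letters in $w_k$.

Each platform in $S_k$ files a *log* for user $k$, which is a nonempty finite list of timestamps. Other platforms file nothing. The contents of a log are arbitrary, and may depend on the outcomes and on other platforms' data. This allows delay, backdating, duplication, and omission of all clicks but one. The advertiser thus sees the true touch sets. This also holds in the single-report model of [1], provided that late reports are counted.

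### 2.2 Customer Journey Model

A *system* with $d$ states is a tuple $\theta=(\alpha,A_1,\dots,A_n,\Omega)$ of complex matrices, where $\alpha$ is $1\times d$, each $A_i$ is $d\times d$, and $\Omega$ is $d\times2$. Its *word values* are
$$p_\theta(w)=\big(p_\theta(w,0),\,p_\theta(w,1)\big)=\alpha A_w\Omega,\qquad A_w=A_{w_1}\cdots A_{w_{|w|}}.$$
For invertible $T$, the system $(\alpha T^{-1},TA_iT^{-1},T\Omega)$ is *similar* to $\theta$ and has the same word values. Write $A_S=\sum_{i\in S}A_i$. When every $I-A_S$ is invertible, define
$$F_S(\theta)=(F_{S,0},F_{S,1})=\alpha(I-A_S)^{-1}\Omega,\qquad F(\theta)=(F_S(\theta))_{S\subseteq[n]}.$$

A *journey model* is a nonnegative system with $\alpha\mathbf 1=1$ and $A_{[n]}\mathbf 1+\Omega\mathbf 1=\mathbf 1$, in which $A_{[n]}$ has spectral radius below one. The user starts in a hidden state drawn from $\alpha$. In state $s$, the user clicks platform $i$ and moves to $s'$ with probability $A_i(s,s')$, or stops with outcome $y$ with probability $\Omega(s,y)$. Users are independent.

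Then $p_\theta(w,y)$ is the probability of $(w,y)$, and $F_{S,y}$ is the probability of outcome $y$ with a touch set contained in $S$. By inclusion–exclusion, $F(\theta)$ is equivalent to the joint distribution of touch set and outcome.

Fix a directed graph $G$ on the states that contains all loops. We consider two *classes* of models.

- In the *edge-emitting* class, each $A_i$ is supported on $G$.
- In the *state-emitting* class, $A_i=\mathrm{diag}(a_i)P$, where $P$ is supported on $G$ and $\sum_ia_i=\mathbf 1$.

A path with loops gives a purchase funnel. The edge-emitting class on the complete graph is called *unrestricted*. Each class is parametrized by a product of simplices, and "almost every" refers to Lebesgue measure on that product.

### 2.3 Attribution Mechanism

An *attribution rule* $\varphi$ maps nonempty journeys to probability vectors on $[n]$. Last-click puts all mass on the final letter. The *true share* of platform $i$ is
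$$\beta_i=\mathbb E[\varphi_i(w)\mid y=1,\ w\text{ nonempty}],$$
where the conditioning event is assumed to have positive probability.

Let $\mathcal C$ be the set of converting users with a nonempty touch set. A *mechanism* maps logs and outcomes to credits $x_{ik}\in[0,1]$ for $k\in\mathcal C$. It is *balanced* if $\sum_ix_{ik}=1$ always. Platform $i$'s utility is its *share* $X_i=|\mathcal C|^{-1}\sum_{k\in\mathcal C}x_{ik}$, taken to be $1/n$ if $\mathcal C$ is empty.

**Definition 1 (Coalition-proofness).** A mechanism is coalition-proof if, at every profile of logs and outcomes, no set of platforms can raise its total share by changing the contents of its logs.

This strengthens DSIC by allowing coalitions and manipulations other than delay.

**Proposition 1.** *A mechanism is coalition-proof if and only if its shares depend only on the touch sets and outcomes.*

We evaluate a mechanism by
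$$\mathrm{ERR}=\mathbb E\|X-\beta\|_1,\qquad \mathrm{ACC}=\mathbb E\Big[\frac1{|\mathcal C|}\sum_{k\in\mathcal C}\sum_i\min\{x_{ik},\varphi_i(w_k)\}\Big].$$
Accuracy is measured under truthful logs, and the bracket is $1$ if $\mathcal C$ is empty. For last-click it is the expected credit of the true last platform, as in [1].

## 3 Recovering Click Order from Touch Sets

Proposition 1 turns the design problem into an identification problem.

**Definition 2 (Decoder).** A rational map $\Psi$ *decodes* a journey model $\theta$ if it is defined at $F(\theta)$ and $\Psi(F(\theta))$ is a system similar to $\theta$.

We begin with first-order chains, in which consecutive clicks on one platform are merged. The first click is on $i$ with probability $\pi_i$. After a click on $i$, the user clicks $j\ne i$ with probability $P_{ij}$, or stops with outcome probabilities $\omega_i\in\mathbb R^{1\times2}$. This is a journey model with a start state and one state per platform.

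**Proposition 2.** *Suppose all $\pi_i>0$ and the $\omega_i$ are pairwise linearly independent. Put $\mu_i=F_{\{i\}}-F_\emptyset$, and define $e_{ij},e_{ji}$ by $F_{\{i,j\}}-F_\emptyset=e_{ij}\mu_i+e_{ji}\mu_j$. Every journey $w_1\cdots w_L$ with $L\ge1$ and no immediate repeats satisfies*
$$p_\theta(w)=\Big(\prod_{l<L}\frac{e_{w_{l+1}w_l}-1}{e_{w_lw_{l+1}}}\Big)\mu_{w_L}.$$
*One rational map decodes all such chains.*

Here the outcome carries information about which platform was last. With hidden states, a journey on two platforms no longer splits into two recognizable cases, and a different argument is needed.

### 3.1 Identification of Hidden Journeys

Set
$$m=\lceil\log_2d\rceil+3,\qquad \ell=\lceil\log_2m\rceil,\qquad n_0(d)=2m+\ell+3.$$

**Theorem 1.** *Let $d\ge2$ and $n\ge n_0(d)$, which holds whenever $d\le d^*(n)/64$. For each edge-emitting or state-emitting class with $d$ states, there is one rational map that decodes almost every journey model in the class. Moreover, for almost every model $\theta$, every model of the class with the same distribution of touch sets and outcomes has the same distribution of ordered journeys and outcomes.*

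The proof has two stages. The first shows that $n_0(d)-2$ platforms leave only finitely many candidates. We evaluate the Jacobian of $F$ at a system whose matrices lie in a plane, with Fibonacci-type coefficients. Their subset sums grow almost as fast as binary sums, so they fill a grid large enough for interpolation. Their short additive relations force every undetected perturbation to keep the matrices in a plane, with the same coefficients.

The second stage uses two more platforms to remove the wrong candidates. Two platforms can be merged into one by adding their matrices, and the data of the merged model are part of the original data. A candidate therefore assigns a substitute matrix to each of the two platforms, algebraically and compatibly with addition. Such an assignment must be affine, and we show that it is a change of basis.

### 3.2 Tightness of the Threshold

The unrestricted class has about $nd^2$ parameters, so it cannot be identified when $d$ is much larger than $d^*(n)$. This count does not exclude recovering a single share. The next theorem does.

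**Theorem 2.** *Consider the unrestricted class with $n\ge2$ and $d\ge13d^*(n)$, and let $\beta_1$ be the last-click share of platform 1. For every Borel function $g$, the set of models with $\beta_1(\theta)=g(F(\theta))$ has measure zero. Consequently, for any sequence of coalition-proof mechanisms, last-click $\mathrm{ERR}$ tends to zero as $K\to\infty$ only on a null set of models.*

We construct a system at which all coordinates of $F$ and the last-click probability can be varied independently. Each pair of states, one from each of two blocks, controls the data on a Hamming sphere of order $n$ touch sets. A covering code shows that order $2^n/n$ pairs suffice.

Exceptional models are also unavoidable in Theorem 1. With three states, every converting journey can be $12$, or every one can be $21$, and the two cases give the same data.

## 4 The Touch-Set Mechanism

The mechanism fixes the shares from touch sets. It uses timestamps only to decide on which conversions those shares are paid.

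**Definition 3 (Touch-Set Mechanism, TSM).** Fix a rule $\varphi$ and a rational map $\Psi$.

1. Compute the empirical version $\hat F$ of $F$, and set $\hat\theta=\Psi(\hat F)$.
2. Let $\hat\beta$ be the probability vector with $\hat\beta_i$ proportional to $\big(\sum_{1\le|w|\le K}p_{\hat\theta}(w,1)\varphi_i(w)\big)^+$. Use the uniform vector if this is undefined.
3. Let $\tilde w_k$ be the journey read from the logs, with ties broken by index. Let $\rho$ be the average of $\varphi(\tilde w_k)$ over $\mathcal C$.
4. Put $\lambda_i=\min\{1,\hat\beta_i/\rho_i\}$, with $\lambda_i=1$ if $\rho_i=0$. Let $\gamma$ be the probability vector proportional to $(\hat\beta-\rho)^+$, chosen arbitrarily if $\hat\beta=\rho$. Assign
$$x_{ik}=\lambda_i\varphi_i(\tilde w_k)+\gamma_i\Big(1-\sum_j\lambda_j\varphi_j(\tilde w_k)\Big).$$

**Proposition 3.** *TSM is balanced, and $X=\hat\beta$ whenever $\mathcal C$ is nonempty. Hence it is coalition-proof, and no change in the contents of the logs affects any platform's share.*

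These properties do not require the journey model to be correct. As under PVM, the incentive to report truthfully is weak. Here, however, the shares are the same however platforms resolve their indifference.

### 4.1 Accuracy Analysis

**Theorem 3.** *Suppose $\Psi$ decodes $\theta$, as in Proposition 2 or Theorem 1. There is a constant $c=c(\theta,\Psi)$ such that, for every rule $\varphi$ and every $K$, TSM satisfies*
$$\mathrm{ERR}\le cK^{-1/2}\ \text{ for arbitrary logs},\qquad \mathrm{ACC}\ge1-cK^{-1/2}.$$
*If users are instead drawn independently from a distribution within $\ell_1$-distance $\varepsilon$ of $p_\theta$, the same bounds hold with $K^{-1/2}+\varepsilon$ in place of $K^{-1/2}$.*

The proof uses the fact that a rational map is Lipschitz near any point where it is defined.

## 5 Conclusion and Discussion

For generic hidden Markov journeys, order-based attribution can dispense with timestamps up to order $\sqrt{2^n/n}$ states. For unrestricted models this is the exact order, even for last-click. Below the threshold, the advertiser can learn correlated journeys from data that no timing strategy affects.

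The results have limits. Theorem 1 needs $13$ platforms already for $d=2$, so for smaller markets we cover only first-order chains. We give no efficient algorithm for the hidden-state decoder and no uniform bound on the constant in Theorem 3, which may be very large. Finally, the touch sets must be honest. Efficient decoding and resistance to fabricated contact are the main open questions.

## References

[1] N. An, W. Li, Q. Qi, C. Yu, L. Zhang. Beyond last-click: An optimal mechanism for ad attribution. *NeurIPS*, 2025. arXiv:2511.22918.

[2] V. Abhishek, P. Fader, K. Hosanagar. Media exposure through the funnel: A model of multi-stage attribution. SSRN working paper, 2012.

[3] E. Anderl, I. Becker, F. von Wangenheim, J. H. Schumann. Mapping the customer journey: Lessons learned from graph-based online attribution modeling. *International Journal of Research in Marketing*, 2016.

[4] R. Singal, O. Besbes, A. Desir, V. Goyal, G. Iyengar. Shapley meets uniform: An axiomatic framework for attribution in online advertising. *Management Science*, 2022.

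[5] E. Allman, C. Matias, J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 2009.

[6] M. Rabbat, M. Figueiredo, R. Nowak. Network inference from co-occurrences. *IEEE Transactions on Information Theory*, 2008.

[7] X. Zhu, A. Goldberg, M. Rabbat, R. Nowak. Learning bigrams from unigrams. *ACL*, 2008.

[8] T.-K. Huang, J. Schneider. Learning hidden Markov models from non-sequence data via tensor decomposition. *NIPS*, 2013.

[9] M. Achab, E. Bacry, S. Gaïffas, I. Mastromatteo, J.-F. Muzy. Uncovering causality from multivariate Hawkes integrated cumulants. arXiv:1607.06333.

[10] W. Trouleau, J. Etesami, M. Grossglauser, N. Kiyavash, P. Thiran. Cumulants of Hawkes processes are robust to observation noise. *ICML*, 2021.

[11] R. E. Kalman. Mathematical description of linear dynamical systems. *SIAM Journal on Control*, 1963.

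[12] P. Breiding, F. Gesmundo, M. Michałek, N. Vannieuwenhoven. Algebraic compressed sensing. *Applied and Computational Harmonic Analysis*, 2023.

[13] M. A. Cueto, J. Morton, B. Sturmfels. Geometry of the restricted Boltzmann machine. In *Algebraic Methods in Statistics and Probability II*, 2010.

## A Missing Proofs in Section 2

### A.1 Proof of Proposition 1

Fix the touch sets and outcomes. Every change of logs can be reversed, so coalition-proofness makes a coalition's total share independent of its own logs. Thus platform $i$'s logs affect neither $X_i$ nor $X_i+X_j$, and hence affect no share. Changing logs one platform at a time proves the claim. The converse is immediate. ∎

## B Missing Proofs in Section 3

### B.1 Proof of Proposition 2

We have $\mu_i=\pi_i\omega_i$. Let $v_i,v_j$ be the expected numbers of clicks on $i$ and $j$ before any click outside $\{i,j\}$. Then
$$F_{\{i,j\}}-F_\emptyset=v_i\omega_i+v_j\omega_j,\qquad v_j=\pi_j+v_iP_{ij}.$$
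Hence $e_{ij}=v_i/\pi_i\ge1$ and $(e_{ji}-1)/e_{ij}=\pi_iP_{ij}/\pi_j$, and the product telescopes. Apply to $\theta$ the similarity $\mathrm{diag}(1,\pi_1,\dots,\pi_n)$. The entries of the resulting system are $0$, $1$, these ratios, and the coordinates of $F_\emptyset$ and the $\mu_i$. This defines the decoder. ∎

### B.2 Auxiliary Lemmas

A row vector $\alpha$ is *cyclic* for $B$ if $\alpha,\alpha B,\dots,\alpha B^{d-1}$ are linearly independent. A two-letter system $(\alpha,B_1,B_2,\Omega)$ is *regular* if:

- **(R1)** $B_1$ is invertible, and $\alpha$ is cyclic for both $B_1$ and $B_1^{-1}B_2$.
- **(R2)** For every $z\in\mathbb C^2\setminus\{0\}$, no left eigenvector of $B=z_1B_1+z_2B_2$ is annihilated by $\Omega$.

By the Hautus test, (R2) says that $[\Omega,B\Omega,\dots,B^{d-1}\Omega]$ has rank $d$ for all $z\ne0$. Its failure means that certain binary forms have a common projective zero. By elimination, regularity is a Zariski-open condition defined over $\mathbb Q$.

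The following *diagonal pair* is regular:
$$\alpha=(1,\dots,1),\qquad B_1=\mathrm{diag}(s)_{s\le d},\qquad B_2=\mathrm{diag}(s^2)_{s\le d},\qquad \Omega(s,\cdot)=(1,s).$$
Indeed, (R1) follows from Vandermonde's determinant. For (R2), at most two states share a value of $z_1s+z_2s^2$, and any two rows of $\Omega$ are independent.

In the next three lemmas, $B(z)$ is a matrix depending linearly on $z\in\mathbb C^r$. We assume that two of its values, $B_1$ and $B_2$, form a regular system with $\alpha$ and $\Omega$. Put
$$R(z)=(I-B(z))^{-1},\qquad C(z)=[\Omega,B(z)\Omega,\dots,B(z)^d\Omega].$$
Let $O(z)$ have rows $\alpha B(z)^j$ for $0\le j<d$. Over $\mathbb C(z)$, the matrix $O$ is invertible and the first $d$ blocks of $C$ have rank $d$.

**Lemma 1.** *Let $f=[f_0,\dots,f_d]$, where $f_j$ is a pair of homogeneous polynomials of degree $j$. If $f=xC$ for a row $x$ over $\mathbb C(z)$, then $x$ is constant.*

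*Proof.* The $d\times d$ minors of $C$ are homogeneous. They have no common nonconstant factor, since such a factor would vanish at a nontrivial combination of the two points that give $B_1$ and $B_2$, contradicting (R2). By Cramer's rule, for each nonzero minor, every entry of $x$ is a homogeneous polynomial of the same degree divided by that minor. Its reduced denominator therefore divides all the minors and is constant. So the entry is a polynomial of degree zero. ∎

**Lemma 2.** *Let $N$ be a $d\times d$ matrix and let $L(z)$ be linear, with $\det(N-L(z))\not\equiv0$. Suppose that*
$$\alpha'(N-L(z))^{-1}\Omega'=\alpha R(z)\Omega.$$
*Then there are invertible $U,V$ with $N=UV$, $L(z)=UB(z)V$, $\alpha'=\alpha V$ and $\Omega'=U\Omega$. If $(\alpha',L,\Omega')=(\alpha,B,\Omega)$, then $N=I$.*

*Proof.* First suppose $N=I$, and form $O',C'$ from $(\alpha',L,\Omega')$. Comparing Taylor expansions gives $O'C'=OC$. This matrix has rank $d$, so $C'=O'^{-1}OC$. By Lemma 1, $C'=TC$ for a constant invertible $T$. The first block gives $\Omega'=T\Omega$. Consecutive blocks give $(LT-TB)B^j\Omega=0$ for $j<d$, so $LT=TB$. Finally, $\alpha'TC=\alpha C$ gives $\alpha'T=\alpha$.

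In general, choose a small $z_0$ such that $N_0=N-L(z_0)$ and $J=I-B(z_0)$ are invertible and $(\alpha,J^{-1}B_1,J^{-1}B_2,J^{-1}\Omega)$ is regular. Substituting $z_0+z$ for $z$, the first case applies to $(\alpha',N_0^{-1}L,N_0^{-1}\Omega')$ and $(\alpha,J^{-1}B,J^{-1}\Omega)$. With the resulting $T$, take $U=N_0TJ^{-1}$ and $V=T^{-1}$. These give the claims on $L,\alpha',\Omega'$, and $N=U(J+B(z_0))V=UV$.

For the last statement, the equations $B_i=UB_iV$ show that $V$ commutes with $B_1^{-1}B_2$. It also fixes the cyclic vector $\alpha$. Hence $V=I$, and then $U=I$. ∎

A *variation* of a system is a tangent vector $(\delta\alpha,\delta A_i,\delta\Omega)$. It is *trivial* if it equals $(-\alpha Y,\ YA_i-A_iY,\ Y\Omega)$ for some $Y$. Trivial variations are tangent to similarities, so they preserve $F$ and all word values to first order.

**Lemma 3.** *Let $B(z)=z_1B_1+z_2B_2$.*

1. *Every variation of $(\alpha,B_1,B_2,\Omega)$ with $\delta(\alpha R\Omega)\equiv0$ is trivial.*
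2. *If $\alpha R(z)ER(z)\Omega\equiv0$ for a constant matrix $E$, then $E=0$.*

*Proof.* For part 1, $\delta(OC)=0$ gives $\delta C=-O^{-1}(\delta O)C$. By Lemma 1, $\delta C=YC$ for a constant $Y$. The first block gives $\delta\Omega=Y\Omega$. Consecutive blocks give $\delta B=YB-BY$, and $\delta(\alpha C)=0$ gives $\delta\alpha=-\alpha Y$.

For part 2, the variation $(0,EB_1,EB_2,E\Omega)$ changes $\alpha R\Omega$ by $\alpha RE(BR+I)\Omega=\alpha RER\Omega=0$. By part 1, there is $Y$ with $\alpha Y=0$ and $(Y-E)B_i=B_iY$ for $i=1,2$. So $Y$ commutes with $B_1^{-1}B_2$ and annihilates its cyclic vector. Hence $Y=0$ and $E=0$. ∎

### B.3 Proof of Theorem 1

We have $2^m<16d$ and $2^\ell<2m$, so $2^{n_0(d)}<4096\,d^2m$. If $d\le d^*(n)/64$, then $2^n\ge4096\,d^2n$. This implies $n\ge m$, and hence $n\ge n_0(d)$.

Call a system a *member* of the class if it has the prescribed form, with complex parameters and no positivity or normalization. Its parameters are a shared part $\xi$ and one vector $a_i$ per platform. Here $\xi$ consists of $\alpha$, $\Omega$ and, in the state-emitting case, $P$. In both classes $A_i=M(a_i)$ for a linear map $M$ that depends only on $\xi$.

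Deleting a letter, or replacing two letters by their sum, produces another member. Every system with diagonal matrices is a member. A member is *generic* if its parameters are algebraically independent over $\mathbb Q$.

**Step 1: A sequence of weights.** Let $c_1=1$. For $2\le j\le m$, let $c_j$ be the sum of the preceding $\min\{\ell,j-1\}$ weights. Write $s_j=c_1+\dots+c_j$, with $s_j=0$ for $j\le0$. Since $c_j\le s_{j-1}+1$, the subset sums of the weights are exactly $0,1,\dots,s_m$.

For $j\ge2$ we have $s_j=2s_{j-1}-s_{j-1-\ell}$. Thus $s_j\le2^{j-1}$, and the ratio $s_j/2^{j-1}$ decreases by at most $2^{-\ell-1}$ per step. Since $m\le2^\ell$,
$$2d\le2^{m-2}\le s_m\le2^{m-1}.$$
Deleting a weight at most halves the number of distinct subset sums.

**Step 2: A system at which only trivial variations preserve $F$.** Take any number $\nu\ge2m+\ell+1$ of letters. For $j\le m$, give letter $j$ the position $(c_j,0)$ and letter $m+j$ the position $(0,c_j)$. Give each remaining letter $2m+j$ the position $2^{m+j}(1,1)$. Let $z(S)$ be the sum of the positions in $S$.

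Set $A_i=B(z(\{i\}))$, using the diagonal pair with $B_1,B_2$ scaled so that all $I-A_S$ are invertible. Consider a variation with $\delta F=0$, not necessarily tangent to the class. For every $S$,
$$\delta\alpha\,R\,\Omega+\alpha R\,\delta\Omega+\alpha R\,\delta A_S\,R\,\Omega=0,\qquad R=R(z(S)).\tag{1}$$
For a matrix $E$, let $q_E(z)=\det(I-B(z))^2\,\alpha R(z)ER(z)\Omega$. Its entries are polynomials of degree at most $2d-2$.

Fix $2\le j\le m$. Let $J$ index the preceding weights that sum to $c_j$, and put $E=\delta A_j-\delta A_J$. If $S$ avoids $J\cup\{j\}$, then $z(S\cup\{j\})=z(S\cup J)$. Subtracting the two instances of (1) shows that $q_E$ vanishes at this point.

Varying the letters $m+1,\dots,2m$ in $S$ gives more than $2d$ zeros on a vertical line, so $q_E$ vanishes on that line. We count these lines. The letters in $[m]\setminus(J\cup\{j\})$ give at least $2d/2^{\ell+1}$ distinct horizontal offsets, all below $2^m$. The letters beyond $2m$ give at least $2^{\ell+1}$ distinct multiples of $2^{m+1}$. So there are at least $2d$ lines, and $q_E\equiv0$. Lemma 3(2) gives $E=0$.

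By induction, $\delta A_j=c_j\delta A_1$ for $j\le m$. Symmetrically, $\delta A_{m+j}=c_j\delta A_{m+1}$. For $S\subseteq[2m]$, equation (1) now says that the two-letter variation $(\delta\alpha,\delta A_1,\delta A_{m+1},\delta\Omega)$ has $\delta(\alpha R\Omega)=0$ on the grid $\{0,\dots,s_m\}^2$. After multiplication by $\det(I-B)^2$ this function is polynomial of degree at most $2d-1$, so it vanishes identically. By Lemma 3(1), the two-letter variation is trivial.

Subtract the corresponding trivial variation of the whole system. Only the $\delta A_i$ with $i>2m$ can remain. For such an $i$, equation (1) with $i\in S\subseteq[2m]\cup\{i\}$ shows that $q_{\delta A_i}$ vanishes on a translate of the grid. Hence $\delta A_i=0$, and the original variation was trivial.

**Step 3: Every candidate is algebraic over the data.** For any system, let $W$ have rows $\alpha A_1^j$ for $0\le j<d$. Let $Z$ consist of $d$ columns of $[\Omega,A_1\Omega,\dots,A_1^{d-1}\Omega]$, in fixed positions chosen to be independent for the diagonal pair. Put $H=WZ$ and $\Delta=\det H$. When $\Delta\ne0$, the similarity $T=W$ gives the *Hankel form*
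$$\big(\alpha ZH^{-1},\ WA_iZH^{-1},\ W\Omega\big).\tag{2}$$
Its entries are rational functions of word values, and the matrix for letter $i$ involves only words over $\{1,i\}$.

> **Claim.** Let $\theta$ be a generic member with at least $2m+\ell+1$ letters, and let $\theta'$ be any member with $F(\theta')=F(\theta)$. Then $\Delta(\theta')\ne0$, and all word values of $\theta'$ are algebraic over $\mathbb Q(F(\theta))$.

At the member built in Step 2, $\Delta\ne0$ and the Jacobian of $F$ with respect to all matrix entries has kernel of dimension at most $d^2$. Both conditions are Zariski-open over $\mathbb Q$, so they hold at $\theta$. The trivial variations at $\theta$ form a space of dimension $d^2$, because a matrix $Y$ giving the zero variation satisfies $YZ=0$. They therefore make up the whole kernel.

Let $g$ be $\Delta$ or a coordinate of a word value. Its differential at $\theta$ vanishes on this kernel, so it is a combination of the differentials of the coordinates of $F$. This remains true in the parameters of the class. By the Jacobian criterion for algebraic dependence, $g$ is algebraic over $\mathbb Q(F)$ as a function on the class.

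Clearing denominators in its minimal polynomial gives an identity $\sum_jq_j(F)g^j=0$, valid at every member where $F$ is defined. The leading coefficient is nonzero at $F(\theta)$. For $g=\Delta$, so is the constant coefficient. Evaluating the identity at $\theta'$ proves the claim.

**Step 4: Merging two platforms.** Now let $\theta$ be a generic member with $n\ge n_0(d)$ letters, and let $\theta'$ be a member with $F(\theta')=F(\theta)$. Write $u=a_{n-1}$ and $v=a_n$. Let $\kappa$ be the algebraic closure in $\mathbb C$ of $\mathbb Q(\xi,a_1,\dots,a_{n-2})$.

Keep the first $n-2$ letters of $\theta$, and append either nothing, $M(u)$, $M(v)$, or $M(u+v)$. These four members are generic. Their data are parts of $F(\theta)$; in the last case, use the sets containing both or neither of $n-1$ and $n$. The same four operations on $\theta'$ give members with the same data.

Apply the claim to each of the four, and put $\theta'$ in the form (2). Then $\alpha',\Omega',A'_1,\dots,A'_{n-2}$ have entries in $\kappa$. The entries of
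$$A'_{n-1},\qquad A'_n,\qquad A'_{n-1}+A'_n$$
are algebraic over $\kappa(u)$, $\kappa(v)$ and $\kappa(u+v)$, respectively.

The partial derivatives in the coordinates of $u$ and $v$ extend uniquely to commuting derivations of the algebraic closure of $\kappa(u,v)$. Their common kernel is $\kappa$. A derivation that vanishes on a subfield also vanishes on everything algebraic over it. So $\partial_{v_l}$ kills $A'_{n-1}$, $\partial_{u_l}$ kills $A'_n$, and $\partial_{u_l}-\partial_{v_l}$ kills their sum. Hence
$$L_l:=\partial_{u_l}A'_{n-1}=\partial_{v_l}A'_n.$$
The first expression is killed by all derivatives in $v$, and the second by all derivatives in $u$. So $L_l$ has entries in $\kappa$. With $L(z)=\sum_lz_lL_l$, we obtain
$$A'_{n-1}=L(u)+E_1,\qquad A'_n=L(v)+E_2,$$
where $E_1,E_2$ have entries in $\kappa$.

**Step 5: The candidate is similar to $\theta$.** For $S\subseteq[n-2]$ and $E\in\{E_1,E_2,E_1+E_2\}$,
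$$\alpha'\big(I-E-A'_S-L(z)\big)^{-1}\Omega'=\alpha\big(I-A_S-M(z)\big)^{-1}\Omega.\tag{3}$$
Indeed, this holds at $z=u$, $v$ or $u+v$, respectively. Each of these vectors has algebraically independent coordinates over $\kappa$, so (3) is an identity in $z$.

By genericity, $(\alpha,A_1,A_2,\Omega)$ is regular, so Lemma 2 applies with $B=M$. Taking $S=\emptyset$ and $E=E_1$ gives invertible $U,V$ with $L=UMV$, $\alpha'=\alpha V$ and $\Omega'=U\Omega$. Substitute these into (3), and replace $z$ by $z-\sum_{i\in S}a_i$. This gives
$$\alpha\big(U^{-1}(I-E-A'_S)V^{-1}+A_S-M(z)\big)^{-1}\Omega=\alpha(I-M(z))^{-1}\Omega.$$
The last statement of Lemma 2 yields
$$I-E-A'_S=U(I-A_S)V.$$
For $S=\emptyset$ this forces $E_1=E_2=E_1+E_2$. So both matrices vanish and $UV=I$. It follows that $A'_i=UA_iU^{-1}$ for every $i\in[n]$, and $\theta'$ is similar to $\theta$.

**Step 6: Journey models and the decoder.** Let $\theta$ be a journey model whose free simplex coordinates are algebraically independent over $\mathbb Q$. Almost every model has this property. Choose further independent transcendentals $t,h_1,\dots,h_d$, put $D=\mathrm{diag}(h)$, and form
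$$\bar\theta=(t\alpha D^{-1},\ DA_iD^{-1},\ D\Omega).\tag{4}$$
We can recover $h=(I-\bar A_{[n]})^{-1}\bar\Omega\mathbf 1$ and $t=\bar\alpha h$. In the state-emitting case, use $d$ more transcendentals $h'$, and take the parameters of $\bar\theta$ to be $\bar a_i=\mathrm{diag}(h')a_i$ and $\bar P=\mathrm{diag}(h')^{-1}DPD^{-1}$. Then $h'=\sum_i\bar a_i$.

In either case, the parameters of $\bar\theta$ generate the same field as the chosen transcendentals together with the free coordinates of $\theta$, and the two lists have equal length. So $\bar\theta$ is generic. Scaling $\alpha$ scales $F$. By Step 5, every member with the same data as $\theta$ is similar to $\theta$, which proves the second statement of the theorem.

An automorphism of $\mathbb C$ fixing $\mathbb Q(F(\theta))$ sends $\theta$ to a member with the same data, and hence to a similar system. It therefore fixes the Hankel form (2) of $\theta$. A complex number fixed by all automorphisms over a countable subfield lies in that subfield. So the Hankel form equals $\Psi(F(\theta))$ for a rational map $\Psi$ over $\mathbb Q$ that is defined at $F(\theta)$. By algebraic independence, the same identity holds, with nonzero denominators, for every model with algebraically independent free coordinates. ∎

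### B.4 Proof of Theorem 2

Let $b(\theta)$ be the conversion coordinate of $\alpha(I-A_{[n]})^{-1}A_1\Omega$. For a journey model,
$$\beta_1=\frac{b}{F_{[n],1}-F_{\emptyset,1}}.$$
We first find a real system, with entries of either sign, at which $\theta\mapsto(F,b)$ has a surjective differential. Write $d^*=d^*(n)$.

**Step 1: A covering code.** Let $p=\lceil(n+\log_2n)/2\rceil$. Then $n/2\le p\le n$ and $nd^*\le2^p<2nd^*$. Let $2^j$ be the largest power of two not exceeding $p$. Label the first $2^j$ elements of $[p]$ with the distinct vectors of $\mathbb F_2^j$, and the others with zero.

Let $\mathcal K$ be the family of subsets of $[p]$ whose labels sum to zero. Every subset of $[p]$ is at Hamming distance exactly one from a member of $\mathcal K$: flip an element labelled by its sum. Also,
$$|\mathcal K|<2^{p+1}/p<8d^*,\qquad 2^{n-p+1}\le2d^*.$$

**Step 2: Varying all the data.** Create one state for each $c\in\mathcal K$, and one for each pair $(c',y)$ with $c'\subseteq[n]\setminus[p]$ and $y\in\{0,1\}$. Define
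$$f_c(S)=\mathrm{dist}(S\cap[p],c)-1,\qquad f_{c',y}(S)=\mathrm{dist}(S\setminus[p],c').$$
These are integer-valued affine functions of the indicator vector of $S$. For $0<\epsilon<1$, put
$$N(S)=\begin{pmatrix}\mathrm{diag}(1+f_c(S)/\epsilon)&-E(S)\\0&\mathrm{diag}(1+f_{c',y}(S)/\epsilon)\end{pmatrix},$$
where the entries of $E(S)$ are arbitrary affine functions. Every $N(S)$ is invertible, and $N(S)=N(\emptyset)(I-A_S)$ for unique matrices $A_i$.

Let $\alpha$ be one on the first block and zero on the second. Let $\Omega^\circ$ be zero on the first block, with row $(c',y)$ equal to the unit vector of outcome $y$. With $\Omega=N(\emptyset)^{-1}\Omega^\circ$ we have $F_S=\alpha N(S)^{-1}\Omega^\circ$, that is,
$$F_{S,y}=\sum_{c,c'}\frac{\epsilon}{\epsilon+f_c(S)}\;E_{c,(c',y)}(S)\;\frac{\epsilon}{\epsilon+f_{c',y}(S)}.$$

This is linear in $E$. As $\epsilon\to0$, the term indexed by $(c,c')$ becomes supported on the $p$ sets for which $S\cap[p]$ is adjacent to $c$ and $S\setminus[p]=c'$. These sets are affinely independent, so an affine function can take arbitrary values on them. By Step 1, every $S$ lies in such a family. The limiting linear map $E\mapsto F$ is therefore surjective, and so is the map for small $\epsilon$.

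**Step 3: Varying the last click.** Take the direct sum with a four-state acyclic system whose only nonzero word values are $p(21,1)=\tau$ and $p(12,1)=-\tau$. This leaves $F$ unchanged and adds $\tau$ to $b$. The total number of states is at most $10d^*+4\le13d^*$, since $d^*\ge\sqrt2$. Pad with zero states to reach $d$.

The map $(E,\tau)\mapsto(F,b)$ has a surjective differential. By the chain rule, so does $\theta\mapsto(F,b)$ at this system. Hence $\theta\mapsto(F,b)$ is a submersion outside a proper algebraic subset of the real systems.

**Step 4: The null set.** Through (4), the open set of positive systems in which $A_{[n]}$ has spectral radius below one is diffeomorphic to the product of the positive journey models with $\mathbb R_{>0}^{d+1}$. Under this map, $(F,b)$ is multiplied by $t$.

If $\beta_1(\theta)=g(F(\theta))$, then each corresponding $\bar\theta$ is mapped into the set
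$$b=(F_{[n],1}-F_{\emptyset,1})\;g\!\left(\frac{F}{F_{[n],0}+F_{[n],1}}\right).$$
This is the graph of a Borel function, so it is null. The preimage of a null set under a submersion is null. By Fubini's theorem, the set of such $\theta$ is null.

Finally, Proposition 1 shows that under a coalition-proof mechanism, $\mathbb E[X_1]$ is a polynomial $g_K(F(\theta))$. If $\mathrm{ERR}\to0$ at $\theta$, then $\beta_1(\theta)=\limsup_Kg_K(F(\theta))$. The first statement applies to this limit. ∎

## C Missing Proofs in Section 4

### C.1 Proof of Proposition 3

The credits are nonnegative and sum to one. The first term of $x_{ik}$ averages to $\min\{\rho_i,\hat\beta_i\}$ over $\mathcal C$. The factor multiplying $\gamma_i$ averages to
$$1-\sum_j\min\{\rho_j,\hat\beta_j\}=\sum_j(\hat\beta_j-\rho_j)^+.$$
Thus $X_i=\min\{\rho_i,\hat\beta_i\}+(\hat\beta_i-\rho_i)^+=\hat\beta_i$, which depends only on touch sets and outcomes. ∎

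### C.2 Proof of Theorem 3

We prove the version with $\varepsilon\ge0$. Constants depend only on $\theta$ and $\Psi$. Let $\beta^\theta$ be the share vector under $p_\theta$.

**Step 1: Stability of the journey distribution.** Near $F(\theta)$, the map $\Psi$ is Lipschitz. After one fixed similarity, the entries of $\hat\theta$ therefore differ from those of $\theta$ by at most $\eta=O(\|\hat F-F(\theta)\|_1)$.

Let $f(\eta)$ be the sum of all word values, over both outcomes, of the system obtained by adding $\eta$ to every entry of $\theta$. Since $A_{[n]}$ has spectral radius below one, $f$ is finite and smooth near zero. Expanding products and using the nonnegativity of $\theta$ gives
$$\sum_w\|p_{\hat\theta}(w)-p_\theta(w)\|_1\le f(\eta)-f(0)=O(\eta).$$

**Step 2: The shares.** Under $p_\theta$, journeys longer than $K$ have probability $O(1/K)$. For nonzero nonnegative vectors $a,a'$,
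$$\Big\|\frac a{\|a\|_1}-\frac{a'}{\|a'\|_1}\Big\|_1\le\frac{2\|a-a'\|_1}{\|a\|_1}.\tag{5}$$
With Step 1 and Proposition 3, this gives
$$\|X-\beta^\theta\|_1=O\big(\|\hat F-F(\theta)\|_1+1/K\big)$$
whenever the quantity in parentheses is small enough. In that case $\mathcal C$ is nonempty and $\hat\beta$ is given by normalization. Otherwise the bound holds after enlarging the constant, since the left side is at most $2$.

Each coordinate of $\hat F$ is an average of $K$ independent indicators, so $\mathbb E\|\hat F-F(\theta)\|_1=O(K^{-1/2}+\varepsilon)$. Also $\|\beta-\beta^\theta\|_1=O(\varepsilon)$ by (5). This proves the bound on $\mathrm{ERR}$.

**Step 3: Accuracy.** Under truthful logs and with $\mathcal C$ nonempty, the bracket defining $\mathrm{ACC}$ is at least
$$\sum_i\min\{\rho_i,\hat\beta_i\}=1-\tfrac12\|\rho-\hat\beta\|_1.$$
The vector $\rho$ is the normalization of $K^{-1}\sum_{k\in\mathcal C}\varphi(w_k)$, an average of $K$ independent bounded vectors. By (5),
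$$\mathbb E\big[\|\rho-\beta^\theta\|_1;\ \mathcal C\ne\emptyset\big]=O(K^{-1/2}+\varepsilon).$$
Combining this with Step 2 completes the proof. ∎
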